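# Doubly Robust Transfer of Statistical Guarantees from Randomized Trials to Observational Data with High-Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

**Summary.** An observational study with a binary instrument and an unknown propensity score is compared with an ideal trial, in which the instrument is a fair coin and compliance types are recorded. We determine how large a trial the study can match for every test and every Hilbert-valued parameter of a dominated model. Assume overlap, and assume that the probability of being a complier given covariates, treatment and outcome is bounded away from zero. Let the propensity score be $s$-sparse logistic in $p\ge s^3$ bounded, well-conditioned covariates, with $s\log p$ at most a small multiple of $n$. Then $n$ observations are worth a trial of order $\min\{n,n^2/(s\log p)^2\}$, without any outcome or compliance model. For binary outcomes with cell probabilities bounded below, it suffices that either the propensity score or the treatment and outcome regressions are sparse logistic. For an arbitrary class of propensity scores and unrestricted covariates, the answer is $n$ divided by a squared entropy integral, up to logarithms. The estimators solve an infinite-dimensional convex program, and no efficient algorithm is claimed.

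*Keywords:* comparison of experiments; compliers; double robustness; high-dimensional data; instrumental variable; minimax rate.

## 1. Introduction

**1.1 Overview.** Qiu, Tao and Zhou (2021) study a sparse generalized linear model on the compliers of an instrumental variable design. Had the compliers been observed and randomized, standard lasso theory would apply. Instead they are reached through the signed weights of Abadie (2003), which contain an unknown high-dimensional propensity score. Estimation and inference must then be rebuilt, and the guarantees weaken. With sparsity $s_1$ in the propensity score and $s_2$ in the response function, their error is of order $(s_1s_2\log p/n)^{1/2}$. Their confidence intervals also require three auxiliary matrices to be sparse.

The same work would have to be repeated for a test of heterogeneity, a nonparametric effect curve or a nonsmooth functional. This paper asks whether it can be done once. *How large a randomized trial with observed compliers can an observational study replace, whatever the model and the question?* We call this number the effective trial size.

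The difficulty is the unknown propensity score. With a known score and full compliance, rejection sampling produces a trial of proportional size. An estimated score leaves a bias that can far exceed the sampling error of such a trial. An arbitrary trial estimator has no influence function with which to remove it.

The contributions are as follows; all assume overlap and dominated submodels. (i) A transfer theorem bounds the effective trial size from below by the complexity of one nuisance class. For categorical outcomes with positive cell probabilities it is doubly robust, and the other nuisance function need not be estimable at all. (ii) For every class of propensity scores, with unrestricted covariates and complier probabilities bounded below, the bound is sharp up to logarithms. (iii) For sparse logistic scores on bounded, well-conditioned covariates with $p\ge s^3$, it is sharp up to constants. If complier probabilities are bounded below, the study matches a trial of proportional size exactly when $s\log p=O(\sqrt n)$. (iv) When $p\ge n^{10}$, this cannot be achieved by reconstructing a trial from the data. At $s\log p\asymp\sqrt n$, at most order $\sqrt n$ trial units can be reconstructed, although the study is worth order $n$.

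**1.2 Related literature.** Identification on compliers is due to Imbens and Angrist (1994) and Abadie (2003). Tan (2006), Ogburn et al. (2015) and Belloni et al. (2017) construct doubly robust or orthogonal estimators of particular complier parameters. Qiu et al. (2021, Section 8) leave high-dimensional double robustness for future work. Foster and Syrgkanis (2023) treat general risk minimization, given an orthogonal loss and accurate nuisance estimates.

The closest results concern averages and linear functionals. Wang and Shah (2020) estimate an average effect at the root-$n$ rate with a sparse logistic propensity score and an arbitrary regression when $s\log p=o(\sqrt n)$. Athey et al. (2018) exchange the roles of the two functions. Bradic et al. (2019) and Liu et al. (2023) allow either nuisance function to be the sparse one. Robins and Ritov (1997), Robins et al. (2009) and Zeng et al. (2024) give lower bounds for unrestricted, smooth and discrete models. The sparsity threshold is thus familiar for an average. What is new here, to our knowledge, is that one threshold serves all tests and Hilbert-valued parameters.

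Our comparison is a quadratic-loss version of the deficiency of Le Cam (1964), related to the less noisy order of Körner and Marton (1977). Blanc and Valiant (2024) prove a task-independent equivalence of a different kind, between contamination models. Our proof borrows the averaging over revealed observations used in pinning lemmas (Montanari, 2008; Raghavendra and Tan, 2012). Its complexity measure is related to those of Rakhlin et al. (2015). The lower bounds adapt the sparse priors of Cai and Guo (2017), the moment matching of Zeng et al. (2024), and a counting argument of Alon et al. (1997).

**1.3 Organization.** Section 2 describes the study and the trial. Sections 3 and 4 define the estimators, confidence sets and tests. Section 5 states the theorems, and Section 6 discusses their limits. The proofs are in the Supplementary Material (SM).

## 2. Model and Background

The study consists of $n$ independent copies of $O=(X,Z,D,Y)$. The instrument $Z$ and treatment $D$ are binary. The covariates $X$ and outcome $Y$ lie in standard Borel spaces. A law $P$ specifies the joint distribution of $X$, $Z$ and the potential variables $D(0),D(1),Y(0),Y(1)$. A model $\mathcal P$ is a set of laws. Write $e_z(x)=P(Z=z\mid X=x)$.

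### 2.1. Assumptions and Identification

**Assumption 1.** (i) $D=D(Z)$ and $Y=Y(D)$; (ii) given $X$, the instrument is independent of the potential variables; (iii) $D(1)\ge D(0)$; and (iv) $\min\{e_0(X),e_1(X)\}\ge\eta$ for a fixed $\eta\in(0,1/2)$.

Let $S=D(1)-D(0)$ indicate the compliers, and let $V=(X,D,Y)$. The *ideal trial* draws units from the same population, assigns $Z$ by a fair coin, and records $O^\circ=(S,V)$.

Put $f=1/e_Z(X)$. Weighted by $f$, the units with $D\ne Z$ represent the noncompliers. The units with $D=Z$ represent the noncompliers together with the compliers under both treatments. Hence, for bounded $\phi$,

$$
\mathbb E_P\,\phi(O^\circ)=\mathbb E_P\Big[f\Big\{\mathbb I(D\ne Z)\phi(0,V)+\frac{1-2\,\mathbb I(D\neq Z)}{2}\,\phi(1,V)\Big\}\Big].\tag{2.1}
$$

This is the identity of Abadie (2003). The weight on $\phi(1,V)$ is $(\kappa^{(0)}+\kappa^{(1)})/2$ in the notation of Qiu et al. (2021).

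The extent to which compliers are masked in the study is measured by

$$
q=P(S=1\mid X,D,Y),\qquad G(t)=\sup_{P\in\mathcal P}P(q<t).
$$

In each example below, $q$ is bounded away from zero. Let $W=(D,X^{\mathrm T},DX^{\mathrm T})^{\mathrm T}$ and $\Lambda(a)=1/\{1+\exp(-a)\}$.

**Example 1.** Full compliance. Here $D=Z$ and $q=1$. This is an ordinary observational study under strong ignorability, with unrestricted outcomes.

**Example 2.** Logistic models on compliers. Let $Y$ be binary with $P(Y=1\mid X,D,S=1)=\Lambda(W^{\mathrm T}\theta)$. Suppose that $|W^{\mathrm T}\theta|\le M$ and $P(S=1\mid X)\ge\pi_0$. Then $q\ge\eta\pi_0\Lambda(-M)$.

**Example 3.** Linear models on compliers. Suppose that $\mathbb E(Y\mid X,D,S=1)=W^{\mathrm T}\theta$, $|Y|\le1$ and $P(S=1\mid X)\ge\pi_0$. Replace $Y$ by a random variable in $\{-2,2\}$ with conditional mean $Y$. The linear model is preserved, and $q\ge\eta\pi_0/4$.

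### 2.2. Connection to Existing Methods

Existing methods apply (2.1) to a loss or an estimating equation, and then correct for the estimation of $f$. The correction depends on the target. Our starting point is an arbitrary function of $m$ trial records, with no assumption of smoothness or stability. A natural way to handle it would be to generate an artificial trial by matching, subsampling or imputation. Theorem 4 shows that this route can lose a polynomial factor. We therefore compare risks directly.

## 3. Estimation Method

Throughout, $|\cdot|_d$ is the vector $\ell_d$ norm, and $c,C$ are positive constants that may change from line to line. Let $\mathbb B$ be the closed unit ball of a separable Hilbert space with norm $\|\cdot\|$. A submodel is *dominated* if its laws of $O$ have densities with respect to one $\sigma$-finite measure.

Take a dominated submodel $\mathcal P_0\subset\mathcal P$, a parameter $\vartheta:\mathcal P_0\to\mathbb B$, and a $\mathbb B$-valued estimator $T$ based on $m$ trial records. The proposed estimator $\hat\vartheta$ solves

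$$
\min_{\hat\vartheta}\ \sup_{P\in\mathcal P_0}\Big\{\mathbb E_P\|\hat\vartheta-\vartheta(P)\|^2-\mathbb E_P\|T-\vartheta(P)\|^2\Big\}\tag{3.1}
$$

over all $\mathbb B$-valued measurable functions of the study. This program is convex despite the signs in (2.1).

Let $\Delta_{n,m}(\mathcal P)$ be the supremum of its value over all Hilbert spaces and all $(\mathcal P_0,\vartheta,T)$. The *effective trial size* is

$$
m_n^*(\mathcal P)=\min\{m\ge1:\Delta_{n,m}(\mathcal P)\ge1/2\}.\tag{3.2}
$$

It is the size of the smallest trial that is substantially better than the study for some question. The model $\mathcal P$ describes the nuisance functions. Any further structure, such as a sparse or smooth complier response, enters through $\mathcal P_0$.

**Lemma 1.** The minimum in (3.1) is attained. It is at most $\delta$ if, for every finitely supported prior on $\mathcal P_0$, the Bayes risk of the study exceeds that of the trial by at most $\delta$.

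## 4. Inference Method

Although (3.1) concerns an additive loss for bounded parameters, it also controls rates of convergence.

**Proposition 1.** Let $\mathcal P_0\subset\mathcal P$ be dominated.

(i) Let $\theta$ map $\mathcal P_0$ into a separable Hilbert space, and let $\varepsilon,\alpha>0$. Suppose that an estimator from $m$ trial records satisfies $P(\|T-\theta\|>\varepsilon)\le\alpha$ on $\mathcal P_0$. Then an estimator from the study satisfies

$$
P\big(\|\hat\theta-\theta\|>\varepsilon/\sqrt\alpha\big)\le16\alpha+4\Delta_{n,m}\quad\text{for all }P\in\mathcal P_0.\tag{4.1}
$$

(ii) For every test $\Phi$ based on $m$ trial records and every integer $L\ge1$, there is a randomized test $\hat\Phi$ based on the study with

$$
|\mathbb E_P\hat\Phi-\mathbb E_P\Phi|\le\{1/(4L)+\Delta_{n,Lm}\}^{1/2}\quad\text{for all }P\in\mathcal P_0.
$$

Part (i) gives an honest confidence ball whose radius is inflated by a factor free of the dimension. Part (ii) reproduces the entire power function of a test.

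## 5. Asymptotic Results

For a class $\mathcal H$ of measurable functions of $x$, let $K_n(\mathcal H)$ be the smallest $K$ such that

$$
\mathbb E\max_{h\in\mathcal H_0}\Big\{\sum_{i=1}^n\zeta_ih(x_i)\Big\}^2\le K^2\sum_{i=1}^n\mathbb E\zeta_i^2\tag{5.1}
$$

for all points $x_1,\dots,x_n$, all finite $\mathcal H_0\subset\mathcal H$, and all square-integrable martingale differences $\zeta_i$. Fix $\epsilon\ge0$. Call a function *approximable under $P$* if it is within $L^2(P)$ distance $\epsilon$ of a member of $\mathcal H$. Write $k_{zw}(x)=P\{(D,Y)=w\mid X=x,Z=z\}$.

**Assumption 2.** The model satisfies (A) or (B).

(A) Under every law, $1/e_0$ and $1/e_1$ are approximable.

(B) There are finite sets $\mathcal W_0,\mathcal W_1$ such that, under every law, $(D,Y)\in\mathcal W_Z$ and $k_{zw}(X)\ge\eta$ for $w\in\mathcal W_z$. Under every law, either $1/e_0$ and $1/e_1$ are approximable, or all the $k_{zw}$ are.

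Part (A) leaves outcomes and compliance unrestricted. Part (B) is the doubly robust version: the statistician is not told which alternative holds.

**Theorem 1.** Under Assumptions 1 and 2, let $r=\{1+K_n(\mathcal H)\}/\sqrt n+\epsilon$. For $n\ge2$, $m\ge1$ and $t\in(0,1]$,

$$
\Delta_{n,m}(\mathcal P)\le Cm\big\{r^2/t+r\sqrt{G(t)}\big\},
$$

where $C$ depends only on $\eta$.

The bound does not involve the complexity of the parameter or of the unrestricted nuisance functions. We next show that it is nearly sharp for every propensity model.

Let $\mathcal E$ be a nonempty class of measurable functions with values in $[\eta,1-\eta]$. Let $N_n(u)$ be the largest, over all sets of $n$ points, of its covering number at radius $u$ in the maximum norm on those points, with centers in $\mathcal E$. Define

$$
J_n=1+\inf_{0<a\le1}\Big\{a\sqrt n+\int_a^1\sqrt{\log N_n(u)}\,du\Big\}.
$$

**Theorem 2.** Let $t\in(0,1]$. Let $\mathcal P$ consist of all laws with a real outcome that satisfy Assumption 1, $e_1\in\mathcal E$ and $q\ge t$. For $n\ge C$,

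$$
\frac{c\,t\,n}{J_n^2}\le m_n^*(\mathcal P)\le Cn\min\Big\{1,\frac{\log^8n}{J_n^2}\Big\},
$$

where the constants depend only on $\eta$.

For fixed $t$, a bounded entropy integral gives $m_n^*\asymp n$. This covers Hölder balls on $[0,1]^d$ of smoothness $\beta>d/2$. For $\beta<d/2$ we have $J_n\asymp n^{1/2-\beta/d}$, so $m_n^*$ is $n^{2\beta/d}$ up to logarithms.

Conditions on the covariates allow a sharper result for the sparse model.

**Assumption 3.** $X\in[-B,B]^p$, and every unit vector $v$ satisfies $\mathbb E(v^{\mathrm T}X)^2\ge1/B$ and $\mathbb E(v^{\mathrm T}X)^4\le B$.

Call a function *sparse logistic* if it equals $\Lambda(x^{\mathrm T}\gamma)$ with $|\gamma|_0\le s$. For $t\in[0,1]$, define two models among the laws that satisfy Assumptions 1 and 3 and $q\ge t$.

- In $\mathcal P_A(t)$, the outcome is real and $e_1$ is sparse logistic.
- In $\mathcal P_B(t)$, the outcome is binary and all eight functions $k_{zw}$ are at least $\eta$. Either $e_1$ is sparse logistic, or all six regressions $P(D=1\mid X,Z=z)$ and $P(Y=1\mid X,Z=z,D=d)$ are.

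**Theorem 3.** Fix $\eta\le1/16$ and $B\ge4$, and let $r_n=n^{-1/2}+s\log(p)/n$. Suppose that $s\ge1$, $p\ge2$ and $s\log p\le c_0n$. The constant $c_0>0$ and those below depend only on $(\eta,B)$.

(i) In both models, $\Delta_{n,m}\le Cm\,r_n^2/\max(t,r_n)+C/p$.

(ii) If also $p\ge\max(s^3,C)$, then

$$
m_n^*\asymp\frac{\max(t,r_n)}{r_n^2}\tag{5.2}
$$

in $\mathcal P_A(t)$ for $t\in[0,1]$, and in $\mathcal P_B(t)$ for $t\in[0,1/64]$.

For fixed $t>0$, (5.2) is $\min\{n,n^2/(s\log p)^2\}$. With no restriction on $q$, it is the square root of this quantity. Double robustness costs only a constant factor.

**Corollary 1.** In either model of Theorem 3, fix $t>0$ and $\alpha>0$. Let $n,p\to\infty$ with $s\log p=O(\sqrt n)$. There is $c>0$ such that the following holds eventually, for every dominated submodel and Hilbert-valued parameter. If $\lfloor cn\rfloor$ trial records achieve error $\varepsilon$ with probability at least $1-\alpha$ uniformly, then the study achieves error $\varepsilon/\sqrt\alpha$ with probability at least $1-17\alpha$ uniformly.

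Consider Examples 2 and 3 under these conditions, with $|\theta|_0\le s_2$ and $s_2\log p=o(n)$. Suppose that $W$ is sub-Gaussian and satisfies Assumption 3 among the compliers of the trial. In Example 2, the trial rate $(s_2\log p/n)^{1/2}$ of Lemma 4 in the SM carries over, without the factor $\sqrt{s_1}$. In Example 3, the error bound for the debiased lasso (Javanmard and Montanari, 2014; Athey et al., 2018) carries over. This gives an honest interval of length $O(n^{-1/2})$ for a coefficient when $s_2\log p=O(\sqrt n)$, with no sparse information or influence matrix. The corollary applies in the same way to nonparametric curves and nonsmooth functionals.

The last theorem separates these guarantees from reconstruction of the trial.

**Theorem 4.** Under the conditions of Theorem 3, let $p\ge n^{10}$, $n\ge C$ and $m\ge Cn/(s\log p)$. Consider any randomized map from the study to $m$ artificial trial records. For some law in $\mathcal P_A(1)$, its output is at total variation distance at least $3/4$ from the ideal trial.

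## 6. Discussion

These results separate the analysis of a complier parameter into two parts. The first is its analysis in a randomized trial. The second is a single number that describes the observational design and does not depend on the parameter.

Program (3.1) is generally intractable, and our guarantees hold up to constants. They do not give the computable, asymptotically normal estimators that Qiu et al. (2021) obtain for their target. Theorem 3 uses bounded covariates, whereas those authors allow sub-Gaussian ones. We have not treated general non-Hilbertian losses or double robustness with continuous outcomes. It remains open which trial guarantees can be transferred in polynomial time.

---

# Supplementary Material

## 1 Proof of Theorem 1

We show that, once a random part of the study has been revealed, one further trial record barely lowers the Bayes risk.

By Lemma 1, it suffices to draw $P$ from a finitely supported prior. Given $P$, generate the study and the trial independently. Expectations in this section include the prior, and $\vartheta=\vartheta(P)$.

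For $0\le a\le b\le n$, let $R(a,b,j)\in[0,1]$ be the Bayes risk given

$$
O_1,\dots,O_a,\qquad X_{a+1},\dots,X_b,\qquad O_1^\circ,\dots,O_j^\circ.
$$

It is nonincreasing in each argument. Put $n_0=\lfloor n/2\rfloor$, and fix $b\in\{n_0+1,\dots,2n_0\}$ and $0\le j<m$. Let $\mathcal F_a$ be the $\sigma$-field generated by the displayed variables. For $1\le i\le n_0$, define

$$
\mathcal A_i=\sigma(O_1,\dots,O_{i-1},X_{i+1},\dots,X_b,O^\circ_1,\dots,O^\circ_j).
$$

Then $\mathcal A_i\vee\sigma(X_i)=\mathcal F_{i-1}$ and $\mathcal A_i\vee\sigma(O_i)=\mathcal F_i$. By exchangeability, the Bayes risk given $\mathcal A_i$ is $R(i-1,b-1,j)$. With $f_i=1/e_{Z_i}(X_i)$, set

$$
\bar\vartheta_i=\mathbb E(\vartheta\mid\mathcal A_i),\quad \xi_i=\vartheta-\bar\vartheta_i,\quad \psi_i=\mathbb E(\xi_if_i\mid\mathcal F_i),\quad \Psi_{ibj}^2=\mathbb E\|\psi_i\|^2.
$$

The gain from the next trial record is

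$$
\Gamma_{ibj}=R(i-1,b-1,j)-R(i-1,b-1,j+1).
$$

**Step 1: the gain from one trial record.** We claim that

$$
\Gamma_{ibj}\le4\Psi_{ibj}^2/t+2\Psi_{ibj}\sqrt{G(t)}.\tag{S.1.1}
$$

Drop the subscripts on $\Gamma$ and $\Psi$. Write $\mathbb E(\xi_i\mid\mathcal A_i,O^\circ_{j+1})=g(O^\circ_{j+1})$, where the function $g$ depends on $\mathcal A_i$ and $\|g\|\le2$ everywhere. Then

$$
\Gamma=\mathbb E\|g(O^\circ_{j+1})\|^2=\mathbb E\langle\xi_i,g(O^\circ_{j+1})\rangle.
$$

Given $(P,\mathcal A_i)$, both $O_i$ and $O^\circ_{j+1}$ are fresh observations. Apply (2.1) and then condition on $\mathcal F_i$ to get

$$
\Gamma=\mathbb E\Big\langle\psi_i,\ \mathbb I(D_i\ne Z_i)g(0,V_i)+\frac{1-2\,\mathbb I(D_i\ne Z_i)}2\,g(1,V_i)\Big\rangle.
$$

Since $f_i\ge1$, (2.1) gives $\mathbb E\,\mathbb I(D_i\ne Z_i)\|g(0,V_i)\|^2\le\Gamma$. A complier receives each treatment with probability $1/2$ in the trial and at most one in the study. Thus

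$$
\mathbb E\,q_i\|g(1,V_i)\|^2=\mathbb E\,S_i\|g(1,V_i)\|^2\le2\Gamma.
$$

Splitting on $\{q_i\ge t\}$ gives $\mathbb E\|g(1,V_i)\|^2\le2\Gamma/t+4G(t)$. By the Cauchy–Schwarz inequality,

$$
\Gamma\le\Psi\{2\sqrt{\Gamma/t}+\sqrt{G(t)}\}\le\Gamma/2+2\Psi^2/t+\Psi\sqrt{G(t)}.
$$

This proves (S.1.1).

**Step 2: cancellation of the propensity score.** Write $\psi_i=\psi_i'+d_i$, where $\psi_i'=\mathbb E(\xi_if_i\mid\mathcal F_{i-1},Z_i)$. The two terms are orthogonal. Let $\bar e_{iz}=\mathbb P(Z_i=z\mid\mathcal F_{i-1})\ge\eta$ and $\bar f_i=1/\bar e_{iZ_i}$.

Given $(P,\mathcal F_{i-1})$, the variable $f_i\mathbb I(Z_i=z)$ has mean one. Therefore $\psi_i'=\bar f_i\,\mathbb E(\xi_i\mid\mathcal F_{i-1})$, and

$$
\mathbb E\|\psi_i'\|^2\le\eta^{-2}\{R(i-1,b-1,j)-R(i-1,b,j)\}.\tag{S.1.2}
$$

The right side telescopes in $b$.

**Step 3: a martingale inequality.** Let $\zeta_1,\dots,\zeta_{n_0}$ be square-integrable Hilbert-valued martingale differences for $(\mathcal F_i)$. Let $\chi$ be the indicator of a set of laws. On that set, let $g_P$ be approximable under $P$, or let $g_P=1$ throughout. We claim that

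$$
\Big|\sum_i\mathbb E\,\chi\langle\zeta_i,\xi_i\rangle g_P(X_i)\Big|\le2r\sqrt n\,\Big(\sum_i\mathbb E\|\zeta_i\|^2\Big)^{1/2}.\tag{S.1.3}
$$

Denote the last square root by $\omega$. As $\|\xi_i\|\le2$, replacing $g_P$ by its approximation $h_P\in\mathcal H$ changes the sum by at most $2\epsilon\sqrt n\,\omega$.

The functions $h_P$ form a finite class, and $X_1,\dots,X_{n_0}$ are $\mathcal F_0$-measurable. Hence (5.1) applies conditionally on $\mathcal F_0$. Summing over an orthonormal basis extends (5.1) to Hilbert-valued differences with the same constant. The sum with $h_P$ is bounded in absolute value by

$$
\mathbb E\max_h\Big\|\sum_i\zeta_ih(X_i)\Big\|+\mathbb E\max_h\Big|\sum_i\langle\zeta_i,\bar\vartheta_i\rangle h(X_i)\Big|.
$$

Since $\bar\vartheta_i$ is $\mathcal F_{i-1}$-measurable and lies in $\mathbb B$, each term is at most $K_n(\mathcal H)\omega$. For $g_P=1$, the same argument applies with constant one. This proves (S.1.3).

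**Step 4: the remaining term.** Let $\Sigma^2=\sum_i\mathbb E\|d_i\|^2$. The variable $d_i$ is $\mathcal F_i$-measurable and has mean zero given $(\mathcal F_{i-1},Z_i)$. Consequently,

$$
\Sigma^2=\sum_i\mathbb E\langle d_i,\xi_i\rangle f_i.\tag{S.1.4}
$$

Consider first the laws under which $1/e_0$ and $1/e_1$ are approximable. For each $z$, apply (S.1.3) with $\zeta_i=d_i\mathbb I(Z_i=z)$ and $g_P=1/e_z$. These laws contribute at most $4r\sqrt n\,\Sigma$ to (S.1.4). Under (A) there are no others.

Under (B), split $f_i=\bar f_i+(f_i-\bar f_i)$ for the remaining laws. The first part contributes at most $2\eta^{-1}r\sqrt n\,\Sigma$, by (S.1.3) with $\zeta_i=d_i\bar f_i$ and $g_P=1$.

For the second part, let $d_{izw}$ be the $\mathcal F_{i-1}$-measurable value of $d_i$ on $\{Z_i=z,(D_i,Y_i)=w\}$. This event has conditional probability at least $\eta^2$, so $\sum_i\mathbb E\|d_{izw}\|^2\le\Sigma^2/\eta^2$. Define the martingale differences

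$$
\zeta_{izw}=d_{izw}\{1-\mathbb I(Z_i=z)/\bar e_{iz}\},
$$

which satisfy $\|\zeta_{izw}\|\le\|d_{izw}\|/\eta$. Given $(P,\mathcal F_{i-1})$, the variables

$$
\langle d_i,\xi_i\rangle(f_i-\bar f_i)\qquad\text{and}\qquad\sum_{z,w}\langle\zeta_{izw},\xi_i\rangle k_{zw}(X_i)
$$

have the same mean, namely $\sum_{z,w}\langle d_{izw},\xi_i\rangle k_{zw}(X_i)\{1-e_z(X_i)/\bar e_{iz}\}$. Apply (S.1.3) with $g_P=k_{zw}$ to each of the at most $2/\eta$ pairs $(z,w)$.

In both cases $\Sigma^2\le Cr\sqrt n\,\Sigma$, and so $\Sigma^2\le Cnr^2$.

**Step 5: averaging.** By this bound and (S.1.2), the average of $\Psi_{ibj}^2$ over the $n_0^2$ pairs $(i,b)$ is at most $Cr^2$, for every $j$. By (S.1.1) and Jensen's inequality, the average of $\Gamma_{ibj}$ is at most $C\{r^2/t+r\sqrt{G(t)}\}$. Finally, for every $(i,b)$,

$$
R(n,n,0)-R(0,0,m)\le R(i-1,b-1,0)-R(i-1,b-1,m)=\sum_{j<m}\Gamma_{ibj}.
$$

Average over $(i,b)$ and apply Lemma 1. □

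## 2 Proof of Theorem 2

For $\nu\ge2$, the squared $\ell_\nu$ norm satisfies

$$
|a+b|_\nu^2\le|a|_\nu^2+\langle\nabla|a|_\nu^2,b\rangle+(\nu-1)|b|_\nu^2;
$$

see Dümbgen et al. (2010). Taking $\nu=2+\log N$ shows that martingale differences in $\mathbb R^N$ satisfy

$$
\mathbb E\Big|\sum_i\zeta_i\Big|_\infty^2\le C(1+\log N)\sum_i\mathbb E|\zeta_i|_\infty^2.\tag{S.2.1}
$$

**Lower bound on $m_n^*$.** Let $\mathcal H=\{1/e,1/(1-e):e\in\mathcal E\}$. Fix $n$ points and $a\in(0,1]$. Let $l_0$ be the least nonnegative integer with $2^{-l_0}\le4a$. Approximate $e$ on these points by $e^{(l)}$ in a minimal $2^{-l}$-cover, for $0\le l\le l_0$. The cover at $l=0$ has one element.

The increment $1/e^{(l)}-1/e^{(l-1)}$ has at most $N_n(2^{-l})^2$ possible values, each of maximum norm at most $C2^{-l}$. Bound the increments by (S.2.1) and the final remainder by Cauchy–Schwarz. Treating $1/(1-e)$ in the same way gives

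$$
K_n(\mathcal H)\le C\Big\{1+a\sqrt n+\sum_{l=1}^{l_0}2^{-l}\sqrt{\log N_n(2^{-l})}\Big\}.
$$

The sum is at most $2\int_a^1\sqrt{\log N_n(u)}\,du$. Hence $K_n(\mathcal H)\le CJ_n$. Theorem 1 with $\epsilon=0$ and $G(t)=0$ gives $m_n^*\ge ctn/J_n^2$.

The opposite bound uses two lemmas.

**Lemma 2.** Take two priors with disjoint finite supports in $\mathcal P$. Suppose that the two mixture laws of the study are within total variation distance $1/4$. Suppose also that a test from $m$ trial records errs with probability at most $1/16$ under every law in the supports. Then $m_n^*\le m$.

*Proof.* Let $\vartheta=\pm1$ on the two supports, and weight the priors equally. The Bayes risk of the study is

$$
1-\mathbb E\{\mathbb E(\vartheta\mid\text{study})^2\}\ge1-\mathbb E|\mathbb E(\vartheta\mid\text{study})|\ge3/4.
$$

The trial test, used as an estimator, has risk at most $1/4$. □

**Lemma 3.** Let $n\ge2$ and $\delta\in[n^{-1/2},1]$. There are $k'\le n$ distinct points $x_l$, with $\log N_n(\delta)\le C(k'+1)\log^2n$, and numbers $b_l^\pm\in[\eta,1]$ with $b_l^+-b_l^-\ge\delta/2$, that have the following property. Every choice of one value $b_l^\pm$ at each point is matched within $n^{-2}$ by a member of $\mathcal E$.

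*Proof.* We adapt the counting argument of Alon et al. (1997). On suitable $n$ points, $\mathcal E$ contains a $\delta$-separated family of size at least $N_n(\delta)$. Round its values up to multiples of $n^{-2}$. The resulting vectors are $\delta/2$-separated.

A *cube* of a family is a set of coordinates, with two values at least $\delta/2$ apart at each, such that all combinations of these values occur in the family. There are at most $n^5$ choices of a coordinate and two values. Put $A=3n^5$. We show by induction that a separated family of size at least $A^h$ has at least $2^h$ cubes. For $h=0$, take the empty cube.

For $h\ge1$, form at least $A^h/3$ disjoint pairs of vectors. At least $A^{h-1}$ pairs are separated at the same coordinate by the same two values. The two subfamilies taking these values each have at least $2^{h-1}$ cubes, none of which uses that coordinate. Each is a cube of the whole family. A cube common to both subfamilies also extends by that coordinate to a new cube. This gives at least $2^h$ cubes.

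If the largest cube has $k'$ coordinates, there are at most $A^{k'}$ cubes. Thus $\log N_n(\delta)\le(k'\log_2A+1)\log A$. The points of a cube are distinct because all combinations occur. □

**Upper bound on $m_n^*$.** All laws below have full compliance and $Y(0)=0$.

First fix $e_1\in\mathcal E$ and let $X$ be constant. Let $Y(1)=\pm1$ have mean $0$ or $1/(10\sqrt n)$. The study laws have chi-square divergence at most $\exp(0.01)-1$, and a trial of $Cn$ units distinguishes them. Lemma 2 gives $m_n^*\le Cn$. We may therefore assume that $J_n^2\ge C_1\log^8n$ for a large constant $C_1$.

Taking $a=n^{-1/2}$ in the definition of $J_n$ gives a $\delta\in[n^{-1/2},1]$ with $\delta^2\log N_n(\delta)\ge J_n^2/\log^2n$. Lemma 3 then gives points $x_0,\dots,x_k$, with $k<n$ and

$$
k\delta^2\ge cJ_n^2/\log^4n.\tag{S.2.2}
$$

Let $L=\lceil2\log_2n\rceil$. The Lagrange weights for evaluating a polynomial at zero from the nodes $1^2,\dots,L^2$ are

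$$
w_j=\frac{2(-1)^{j-1}(L!)^2}{(L-j)!\,(L+j)!},\qquad |w_j|\le2.
$$

Let $I$ take the value $j$ with probability proportional to $|w_j|/j^2$, and let $\varsigma=\operatorname{sign}(w_I)$. The normalizing constant is at most four, so

$$
\mathbb E\,\varsigma I^2\ge1/4,\qquad \mathbb E\,\varsigma I^{2d}=0\quad(2\le d\le L).\tag{S.2.3}
$$

For $1\le l\le k$, draw independent copies $(I_l,\varsigma_l)$ and independent fair signs $\tau_l$. Set $b_l=b_l^-$ if $\tau_l=1$, and $b_l=b_l^+$ otherwise. Set $b_0=b_0^-$. Choose $e_1\in\mathcal E$ within $n^{-2}$ of these values. Define

$$
a_l=\eta I_l^2/L^2,\qquad\lambda_l=a_l/b_l\le1,\qquad\lambda_0=2n,\qquad\bar\lambda=\sum_{l=0}^k\lambda_l\in[2n,3n].
$$

Let $P(X=x_l)=\lambda_l/\bar\lambda$. Under the prior indexed by $U=\pm1$, let $Y(1)=U\tau_l\varsigma_l$ at $x_l$ for $l\ge1$, and $Y(1)=0$ at $x_0$.

*The study cannot recover $U$.* Replacing $e_1(x_l)$ by $b_l$ changes each study law by at most $1/n$ in total variation. Next use a Poisson$(\bar\lambda)$ sample size. It is at least $n$ except with probability $\exp(-cn)$, so it suffices to compare the Poisson mixtures. Under each of them, the data at different points are independent, and the data at $x_0$ do not depend on $U$.

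Fix $l\ge1$ and drop the subscript. Consider $n_1\ge1$ treated units with common outcome $y$, and $n_2$ untreated units. The probabilities of this event under $U=1$ and $U=-1$ differ by

$$
\frac{y}{n_1!\,n_2!}\,\mathbb E\big[\tau\varsigma\exp(-a/b)\,a^{n_1}\{a(1/b-1)\}^{n_2}\big].
$$

Events with $n_1=0$ do not depend on $U$. Expand the exponential in powers of $a$. The only term of total degree one is a multiple of $\mathbb E(\tau\varsigma a)=0$. The terms of degrees $2,\dots,L$ vanish by (S.2.3), conditionally on $\tau$. For each $y$, the absolute values of all terms of degree $d$ sum to at most $\mathbb E(2\lambda)^d/d!\le2^d/d!$.

The total variation distance at one point is therefore at most $\sum_{d>L}2^d/d!\le\exp(4)n^{-2}$. The two mixtures of the original study are within distance $C/n$.

*The trial can recover $U$.* Let $M=\sum_{l\ge1}\lambda_l\tau_l\varsigma_l$. Since $\mathbb E(\tau_l/b_l)\ge\delta/4$, (S.2.3) gives

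$$
\mathbb EM\ge\frac{\eta k\delta}{16L^2},\qquad\operatorname{Var}M\le k.
$$

By (S.2.2) and Chebyshev's inequality, $M\ge\eta k\delta/(32L^2)$ with probability at least $0.99$ if $C_1$ is large. Condition both priors on this event. Their study mixtures remain within distance $C/n+0.02\le1/4$.

In the trial, $Y$ has mean $UM/(2\bar\lambda)$ and second moment at most $k/(2\bar\lambda)$. In particular, the two supports are now disjoint. The sign of the sample mean errs with probability at most

$$
\frac{2k\bar\lambda}{mM^2}\le\frac{CnL^4}{mk\delta^2}.
$$

Lemma 2 and (S.2.2) give $m_n^*\le Cn\log^8(n)/J_n^2$. □

## 3 Proof of Theorem 3 and Corollary 1

**Lemma 4.** Let $X$ satisfy Assumption 3. Let $I$ and $U$ be binary, with $P(I=1\mid X)\ge\eta^2$ and

$$
P(U=1\mid X,I=1)=\Lambda(X^{\mathrm T}\gamma)\in[\eta,1-\eta],\qquad|\gamma|_0\le s.
$$

If $s\log p\le cn$, there is an $s$-sparse estimator from $n$ copies of $(X,I,U)$, taking countably many values, with $|\hat\gamma-\gamma|_2\le C(s\log p/n)^{1/2}$ with probability at least $1-3/p$.

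*Proof.* Write $\mathbb E_n$ for the sample average and let $\lambda=C(\log p/n)^{1/2}$. Enumerate the $s$-sparse rational vectors. Let $\hat\gamma$ be the first one satisfying

$$
|\mathbb E_n[IX\{U-\Lambda(X^{\mathrm T}\hat\gamma)\}]|_\infty\le2\lambda,
$$

or zero if there is none. By Hoeffding's inequality, $\gamma$ satisfies this bound with $\lambda$ in place of $2\lambda$, with probability at least $1-2/p$. On that event a solution exists by continuity, and $v=\hat\gamma-\gamma$ obeys

$$
\mathbb E_n[I\,X^{\mathrm T}v\{\Lambda(X^{\mathrm T}\hat\gamma)-\Lambda(X^{\mathrm T}\gamma)\}]\le3\lambda\sqrt{2s}\,|v|_2.\tag{S.3.1}
$$

Since $X^{\mathrm T}\gamma$ is bounded, each summand is at least $cI\min(|X^{\mathrm T}v|^2,|X^{\mathrm T}v|)$.

For a unit vector $v_0$, the Paley–Zygmund inequality shows that $\{I=1,(X^{\mathrm T}v_0)^2\ge1/(2B)\}$ has probability at least $\eta^2/(4B^3)$. As $v_0$ ranges over $2s$-sparse vectors, these events form a class of VC dimension at most $Cs\log p$. The expected maximal deviation of their empirical frequencies is at most $C(s\log p/n)^{1/2}$ (van der Vaart and Wellner, 1996). By the bounded differences inequality, all the frequencies exceed a positive constant with probability at least $1-\exp(-cn)\ge1-1/p$.

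The left side of (S.3.1) is then at least $c\min(|v|_2^2,|v|_2)$. The claim follows because $\lambda\sqrt s$ is small. □

**Part (i).** Apply Lemma 4 to the first half of the study. Estimate the propensity coefficients and, in $\mathcal P_B(t)$, also the six regression coefficient vectors.

Fix a value $g$ of these estimates. Let $\mathcal P_g$ contain the laws having a correct sparse specification whose coefficient vectors are all within $C(s\log p/n)^{1/2}$ of their estimates in $\ell_2$ norm. The true law belongs to $\mathcal P_g$ with probability at least $1-18/p$.

In such a specification, each function $1/e_z$ or $k_{zw}$ has the form $\ell(x^{\mathrm T}\gamma_1,x^{\mathrm T}\gamma_2)$ almost surely. Here $\ell$ belongs to a fixed finite list of bounded functions with bounded first and second derivatives. For $1/e_z$, we extend $1+\exp(\pm a)$ smoothly outside the interval allowed by overlap.

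Let $g_1,g_2$ be the corresponding estimates. Let $\mathcal H$ contain, for each of these finitely many functions, all the linearizations

$$
\ell(x^{\mathrm T}g_1,x^{\mathrm T}g_2)+\sum_{l=1}^2\partial_l\ell(x^{\mathrm T}g_1,x^{\mathrm T}g_2)\,x^{\mathrm T}v_l,\qquad|v_l|_1\le Cs(\log p/n)^{1/2}.
$$

Taylor's theorem and the fourth moment bound show that $\mathcal P_g$ satisfies Assumption 2 with $\epsilon\le Cs\log(p)/n$. Hölder's inequality and (S.2.1), applied to the vectors $\zeta_i\,\partial_l\ell\,x_i$, give

$$
K_n(\mathcal H)\le C\{1+s\log(p)/\sqrt n\}.
$$

Thus $r\le Cr_n$. Apply Theorem 1 to $\mathcal P_0\cap\mathcal P_g$, using the second half of the study. If $t>0$, then $G(t)=0$ gives excess risk at most $Cmr_n^2/t$. Using the threshold one gives excess risk at most $Cmr_n$ in all cases.

There are countably many values $g$, so the resulting estimators combine into a measurable estimator. The loss is at most four, so failure of the first stage adds at most $C/p$.

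**Part (ii).** The lower bound on $m_n^*$ follows from part (i). For the upper bound, code the outcomes as $\pm1$.

Split the coordinates into $s$ disjoint blocks of size $\lfloor p/s\rfloor$, ignoring any remainder. Choose one coordinate uniformly from each block. Let $\gamma$ equal $\mu$ on these coordinates and zero elsewhere, where $\mu^2=c_1\log(p)/n$ for an absolute constant $c_1$ chosen below. We may assume that $s\mu^2\le1/12$.

Let $X$ be uniform on

$$
A_\gamma=\{x\in\{-1,1\}^p:|x^{\mathrm T}\gamma|\le1\}.
$$

This set has uniform probability $\rho\ge1-s\mu^2\ge11/12$. For a unit vector $v$, the fourth moment of $v^{\mathrm T}X$ is at most $3/\rho<4$. By Cauchy–Schwarz, its second moment is at least $1-\{3(1-\rho)\}^{1/2}\ge1/2$. Hence Assumption 3 holds.

Put $u=\tanh(X^{\mathrm T}\gamma/2)$ and $e_1=(1+u)/2=\Lambda(X^{\mathrm T}\gamma)$. The variable $u$ is symmetric, and $0.46|X^{\mathrm T}\gamma|\le|u|\le|X^{\mathrm T}\gamma|/2$. Therefore

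$$
|u|<0.47,\qquad s\mu^2/10\le\sigma^2:=\mathbb Eu^2\le s\mu^2/4\le1/48.\tag{S.3.2}
$$

Set $\beta=\sigma^2$ and $\pi=\min\{1,\max(32t,4\beta)\}$. Independently of $X$, a unit is a complier with probability $\pi$. Otherwise it is an always-taker or a never-taker with equal probability. Given $X$ and the type, let $Y(1)$ have mean $u-\beta/\pi$ for compliers and $u+\sigma^2$ for always-takers. All other potential outcomes are fair signs. Call this law $P_\gamma$.

Let $P_0$ have the same type probabilities, uniform $X$ on $\{-1,1\}^p$, $e_1=1/2$, and fair outcomes.

Each complier outcome has probability at least $1/8$, and each instrument value has probability at least $1/4$. Thus $q\ge\pi/32\ge t$ if $\pi<1$, while $q=1$ if $\pi=1$. All these laws lie in $\mathcal P_A(t)$. If $t\le1/64$, then $\pi\le1/2$, and the noncompliers give each cell probability at least $1/16$. The laws then also lie in $\mathcal P_B(t)$.

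Put $\varsigma=2z-1$. Given $X$, $Z=z$ and $D=1$, the outcome has mean $u-\varsigma\sigma^2$. The likelihood ratio of one observation with respect to $P_0$ is therefore

$$
L_\gamma(x,z,d,y)=\rho^{-1}\mathbb I(x\in A_\gamma)(1+\varsigma u)\{1+dy(u-\varsigma\sigma^2)\}.\tag{S.3.3}
$$

Fix $(z,d,y)$ and let $x$ be uniform on the cube. The average of $L_\gamma$ is one, because $\mathbb E(1+\varsigma u)(u-\varsigma\sigma^2)=0$. Its variance is at most $C_2s\mu^2$ for an absolute constant $C_2$, by (S.3.2) and $1-\rho\le s\mu^2$.

Moreover, $L_\gamma$ is a symmetric function of $s$ independent signs. Let $\hat L_l$ be its common Fourier coefficient on sets of size $l$. If the supports of $\gamma$ and $\gamma'$ share $H$ coordinates, then

$$
\operatorname{Cov}(L_\gamma,L_{\gamma'})=\sum_{l\ge1}\binom Hl\hat L_l^2\le\frac Hs\sum_{l\ge1}\binom sl\hat L_l^2\le C_2\mu^2H.
$$

Under $P_0$, $X$ is independent of $(Z,D,Y)$. Choose $c_1=1/(6C_2)$. The likelihood ratios of the whole study then satisfy

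$$
\mathbb E_0L^{(n)}_\gamma L^{(n)}_{\gamma'}\le(1+C_2\mu^2H)^n\le p^{H/6}.\tag{S.3.4}
$$

For independent draws of $\gamma$ and $\gamma'$, the overlap $H$ is binomial with parameters $s$ and $1/\lfloor p/s\rfloor$. Hence

$$
\mathbb E\{p^{H/6}\mathbb I(H\ge1)\}\le\exp(2s^2p^{-5/6})-1.\tag{S.3.5}
$$

This bounds the chi-square divergence of the mixture from the study law under $P_0$. For $p\ge\max(s^3,C)$, their total variation distance is at most $1/4$.

In the trial, $SDY$ has mean zero under $P_0$ and mean $-\beta/2$ under each $P_\gamma$. Its second moment is $\pi/2$. Thresholding its average at $-\beta/4$ errs with probability at most $8\pi/(m\beta^2)$. Lemma 2 gives

$$
m_n^*\le C\max(t,\beta)/\beta^2\tag{S.3.6}
$$

with $\beta\asymp s\log(p)/n$.

Next take $\beta=1/(10\sqrt n)$ and define $\pi$ and $P_0$ as before. Alter $P_0$ only by giving $Y(1)$ mean $-\beta/\pi$ for compliers. Membership in the models is checked in the same way. The chi-square divergence of one observation is $\beta^2/(1+\pi)\le\beta^2$, and the same trial test applies. So (S.3.6) holds for this $\beta$ too. The larger of the two values of $\beta$ is of order $r_n$, which proves (5.2).

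For Corollary 1, part (i) gives $\Delta_{n,m}\le Cm/n+C/p$. Choose $c$ so that $4\Delta_{n,\lfloor cn\rfloor}\le\alpha$ eventually, and apply (4.1). □

## 4 Proof of Theorem 4

Use the prior on $\gamma$ and the laws of $(X,Z)$ from the preceding proof. Let every unit comply. Set $Y(0)=0$ and $Y(1)=\tau(X)$, where the values $\tau(x)$, $x\in\{-1,1\}^p$, are independent and uniform on $[0,1]$ under the prior. By discarding records, it suffices to consider $m=\lceil C_3/\sigma^2\rceil$ for a large constant $C_3$.

Let $E$ be the following event for a list of $m$ records. At least $m/4$ are treated, the treated records have distinct covariates and satisfy $Y=\tau(X)$, and their average of $u(X)$ is at most $\sigma^2/2$. In the true trial, Chebyshev's inequality and a union bound give

$$
P(E^c)\le\frac4m+m^22^{-p}+\frac{16}{m\sigma^2}\le0.1.
$$

Now consider the artificial records, averaging over the prior. An unobserved value $\tau(x)$ is guessed with probability zero. Let $\mathcal I$ index the treated study units whose covariates appear among the artificial treated records, keeping one index for each covariate value. Define

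$$
g_i=Z_i\{u(X_i)-\sigma^2\},\qquad\bar g=|\mathcal I|^{-1}\sum_{i\in\mathcal I}g_i.
$$

Almost surely on $E$, we have $|\mathcal I|\ge m/4$ and $\bar g\le-\sigma^2/2$.

Write $\mathbf Z=(Z_1,\dots,Z_n)$ and $\mathcal D=\sigma(X_1,\dots,X_n,\mathbf Z)$. The set $\mathcal I$ is independent of $\gamma$ given $\mathcal D$. By symmetry of $u$,

$$
\mathbb E_\gamma(u\mid Z=1)=\mathbb E_\gamma(u^2\mid Z=1)=\sigma^2.
$$

Thus $c_{ii'}=\mathbb E_\gamma(g_ig_{i'}\mid\mathbf Z)$ does not depend on $\gamma$. It is zero for $i\ne i'$ and at most $\sigma^2$ for $i=i'$.

Fix $(i,i')$ and let $F_\gamma=g_ig_{i'}-c_{ii'}$. Let $L^{(n)}_\gamma$ now be the likelihood ratio on $\mathcal D$. It is the product of (S.3.3) with $d=0$, so (S.3.4) still holds. Wherever it is nonzero, $|F_\gamma|\le1$. By Bayes' rule and Cauchy–Schwarz,

$$
\{\mathbb E|\mathbb E(F_\gamma\mid\mathcal D)|\}^2\le\mathbb E_{\gamma,\gamma'}\,\mathbb E_0\big(L^{(n)}_\gamma F_\gamma\,L^{(n)}_{\gamma'}F_{\gamma'}\big).
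$$

If the supports are disjoint, the factors $L^{(n)}_\gamma F_\gamma$ and $L^{(n)}_{\gamma'}F_{\gamma'}$ are independent and centered given $\mathbf Z$ under $P_0$. The inner expectation is then zero. By (S.3.4) and (S.3.5), the remaining pairs contribute at most $4s^2p^{-5/6}$.

Expanding $\bar g^2$ and summing these errors over all $n^2$ pairs gives

$$
\mathbb E\{\bar g^2\,\mathbb I(|\mathcal I|\ge m/4)\}\le4\sigma^2/m+2n^2sp^{-5/12}.
$$

Since $p\ge n^{10}$ and $\sigma^2\asymp s\log(p)/n$, the last term is at most $Cn^{-1/6}\sigma^4$. By Markov's inequality, the artificial records satisfy $E$ with average probability at most

$$
16/(m\sigma^2)+Cn^{-1/6}\le0.1.
$$

For at least one law, the total variation distance is therefore at least $0.8$. □

## 5 Proof of Lemma 1 and Proposition 1

**Lemma 1.** Choose a probability measure that dominates the study laws under $\mathcal P_0$. The $\mathbb B$-valued estimators form a closed, bounded, convex subset of the corresponding Hilbert-valued $L^2$ space. This set is weakly compact. At each $P$, the excess risk in (3.1) is convex, and it is norm-continuous on this set by bounded convergence. It is therefore weakly lower semicontinuous. So is its supremum over $P$, and the minimum is attained.

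Fix finitely many laws. For each prior on them, the posterior mean has average excess risk at most $\delta$, because the average risk of $T$ is at least the Bayes risk of the trial. The average excess risk is affine in the prior, and convex and lower semicontinuous on a compact set of estimators. The minimax theorem (Fan, 1953) gives one estimator with excess risk at most $\delta$ at all of these laws. The finite intersection property extends this to $\mathcal P_0$. □

**Proposition 1.** For (i), let $\phi$ be the feature map of the Gaussian kernel. It is a continuous map into the unit sphere of a separable Hilbert space, with

$$
\|\phi(a)-\phi(b)\|^2=2-2\exp(-\alpha\|a-b\|^2/\varepsilon^2).
$$

The trial estimator $\phi(T)$ has risk at most $4\alpha$ for $\vartheta=\phi(\theta)$. The solution of (3.1) thus satisfies $\|\hat\vartheta-\phi(\theta)\|<1/2$ with probability at least $1-16\alpha-4\Delta_{n,m}$.

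Let $\hat\theta$ be the first point of a fixed dense sequence with $\|\phi(\hat\theta)-\hat\vartheta\|<1/2$, or zero if there is none. On the preceding event such a point exists, and $\|\phi(\hat\theta)-\phi(\theta)\|<1$. Hence $\|\hat\theta-\theta\|^2<\varepsilon^2\log(2)/\alpha$, which proves (4.1).

For (ii), let $\vartheta(P)=\mathbb E_P\Phi$. The average of $\Phi$ over $L$ independent trials has risk at most $1/(4L)$. Solve (3.1) with this estimator, truncate the solution to $[0,1]$, and use it as a rejection probability. Jensen's inequality gives the claim. □
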